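# CROSS: Round-Optimal Local Refinement for Matrix Completion with Social and Item Similarity Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MC2G algorithm completes a rating matrix by approximately clustering a social graph and an item graph and then refining every node locally. Its guarantee relies on splitting the graphs between these two steps, but the splitting is skipped in practice. We determine what skipping it costs. For every fixed $T$, we find the sharp number of sampled entries at which $T$ rounds of local refinement turn every weakly consistent clustering of the graphs into an exact one. In one round, no rule gains anything from the graph edges. Two rounds of a linear-time algorithm, CROSS, recover the full information-theoretic gain. When the graphs alone determine the clusters, the threshold for $n$ users is an explicit constant times $n/(\log n)^{T-2}$.

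## I. Introduction

Recommender systems often have access to a social graph on the users and a similarity graph on the items. When both follow stochastic block models (SBMs), they reduce the number of ratings needed for matrix completion [2]. The MC2G algorithm of Zhang, Suh, Suh and Tan [1] realizes this gain efficiently. It first clusters each graph with a vanishing fraction of errors, which is called *weak recovery*. It then reclassifies each node once, using its ratings and the estimated labels of its neighbors.

The second step reads edges that the first has already used. To remove this dependence, [1] assigns a random part of each graph to each step. This *information splitting* makes the guarantee modular, since only weak recovery is required of the first step. At realistic sizes, however, the first part is too sparse. The experiments of [1] therefore skip the splitting, which is described there as a device of the analysis. The paper also observes that analyses without splitting use more rounds of refinement.

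This raises a question. *Without splitting, how many ratings does a $T$-round refinement need if it must work after any weak recovery method?* We answer it for every fixed $T$, including the leading constant.

### A. Main contributions

We consider $n$ users in $k_1$ clusters and $m=\Theta(n)$ items in $k_2$ clusters, with an arbitrary finite rating alphabet.

1. We show that one round needs as many ratings as if the refinement had no access to the graphs. A strict loss remains even when the initial clustering has nearly the optimal error exponent.

2. We give a linear-time algorithm, CROSS, that reaches the information-theoretic threshold in two rounds without splitting. It refines users from the initial *item* labels, and items from the initial *user* labels. In contrast, repeating the MC2G update can take $(1-o(1))\log n/\log\log n$ rounds.

3. When both graphs are above their own exact recovery thresholds, a local refinement still needs ratings. We find the sharp threshold, which has order $n/(\log n)^{T-2}$. CROSS attains it, and a strong converse holds for all $T$-round rules.

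4. In the same regime, with only $n^{\zeta}$ ratings for $0<\zeta<1$, the optimal number of rounds is $(1-\zeta+o(1))\log n/\log\log n$.

### B. Related works

The dependence between initialization and refinement is usually handled in one of three ways. One can split the graph [1], [4], [5]. One can rerun the initializer with each node left out [6]. Or one can iterate the refinement, for $O(\log n)$ rounds in [3], [7] and $O(\log n/\log\log n)$ rounds in [8]. Particular spectral methods can also be analyzed entrywise [10]. Recently, Zhou [9] bounded the risk of likelihood updates started from a same-graph initialization that meets an accuracy condition. These works give sufficient conditions. We know of no earlier result that determines the trade-off between rounds and samples.

Our thresholds are expressed through the Chernoff–Hellinger divergence of Abbe and Sandon [5]. The unrestricted threshold $x^\star$ below is the labeled SBM threshold of Yun and Proutiere [7], and we do not claim it as new. Our one-round formula has the form found by Saad and Nosratinia [11] for independently noisy labels, although the errors here depend on the graph. Local algorithms with side information were studied in [12], [13] for partial recovery at bounded degree.

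We borrow three further ideas. Using a conditionally independent second view of the data is the principle of co-training [15]. The scattering of atypical vertices is used in [14]. The coupling in Section VI-C is of the type introduced in [16].

### C. Outline

Section II states the problem and Section III describes CROSS. Section IV presents the results, which are proved in Sections V–VII. The lemmas are proved in the appendices.

## II. Problem statement

We work in the symmetric setting of [1], with $m=\Theta(n)$ and fixed $k_1,k_2\ge2$. The label functions $\sigma:[n]\to[k_1]$ and $\tau:[m]\to[k_2]$ are independent and uniform among those with equal cluster sizes.

A user of cluster $a$ rates an item of cluster $b$ according to a fixed distribution $Q_{ab}$ with full support on a finite set $\mathcal Z$. The array $(Q_{ab})$ has distinct rows and distinct columns. "With high probability" (w.h.p.) means with probability $1-o(1)$.

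### A. Observations

Given the labels, the following are independent.

1. A rating matrix $\mathsf U$. Each entry is observed independently with probability $p$, and then has law $Q_{\sigma(i)\tau(j)}$.
2. A social SBM $G_1$, with edge probabilities $A_1\log n/n$ within clusters and $B_1\log n/n$ across clusters.
3. An item SBM $G_2$, with edge probabilities $A_2\log m/m$ and $B_2\log m/m$.

Here $A_\ell>B_\ell>0$ are constants. The quality of $G_\ell$ is $I_\ell=(\sqrt{A_\ell}-\sqrt{B_\ell})^2$. We exclude the boundary cases $I_\ell=k_\ell$.

### B. Objective

**Definition 1 (Initializer).** A *weak initializer* is a possibly randomized map $(G_1,G_2)\mapsto(\sigma^{(0)},\tau^{(0)})$ whose two misclassification proportions tend to zero in probability. It is *$\delta$-accurate* if, in addition, it misclassifies at most $n^{1-\delta}$ users w.h.p.

As in Stage 1 of MC2G, the initializer does not see the ratings. As in [1], we name its clusters by the permutations that best match the truth.

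The *observation graph* has the users and items as its nodes. Its edges are those of $G_1$ and $G_2$, together with one edge for each observed entry. Each node is marked with its side and its initial label. Each rating edge is marked with its rating and an independent uniform random number.

**Definition 2 ($T$-round rule).** The *$T$-view* of a node $v$ is the marked graph, rooted at $v$ and without node indices, formed by all edges with an endpoint within distance $T-1$ of $v$. A *$T$-round rule* labels each node by a function of its $T$-view. The function may depend on all model parameters.

This covers $T$ synchronous rounds of message passing with messages of any size. Stages 3 and 4 of MC2G, run with the true parameters and without splitting, form a one-round rule. The random numbers let a rule discard ratings at random, so anything achievable at $p$ is achievable at any larger $p$.

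The error probability is $P_{\rm err}=\mathbb P((\hat\sigma,\hat\tau)\ne(\sigma,\tau))$. Once the clusters are correct, a majority vote in each block completes the matrix, as in [1].

## III. CROSS: Refinement without information splitting

We describe the user side. The item side is obtained by exchanging roles. From now on, $k,A,B,I$ stand for $k_1,A_1,B_1,I_1$. Define

$$
\rho_a(c)=\begin{cases}A/k,&c=a,\\ B/k,&c\ne a,\end{cases}\qquad
d=\frac{A+(k-1)B}{k},\qquad \theta=\frac{A-B}{A+(k-1)B}.
$$

A user of cluster $a$ has about $\rho_a(c)\log n$ neighbors in cluster $c$. The label of a random neighbor follows the transition matrix $\Theta(a,c)=\rho_a(c)/d$, whose powers are

$$\Theta^j(a,c)=\theta^j\mathbf 1\{a=c\}+(1-\theta^j)/k .$$

Let $P_a(b,z)=Q_{ab}(z)/k_2$, which is a distribution on $[k_2]\times\mathcal Z$. Let $\bar P$ be the average of the $P_a$.

### A. Algorithm description

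In the first round, each user $i$ computes a histogram and its rating scores:

$$
h_i(b,z)=|\{j:\tau^{(0)}(j)=b,\ \mathsf U_{ij}=z\}|,\qquad R_a(i)=\sum_{b,z}h_i(b,z)\log P_a(b,z).
$$

*Case 1 ($T=1$).* Output the maximizer over $a$ of

$$R_a(i)+\delta\log n\cdot\mathbf 1\{\sigma^{(0)}(i)=a\}.\tag{1}$$

Here $\delta=0$ unless the initializer is known to be $\delta$-accurate.

*Case 2 ($T\ge2$, $I<k$).* Set $\sigma^{(1)}(i)=\arg\max_aR_a(i)$, ignoring the social graph. In the second round, output the maximizer of

$$L_a(i)=R_a(i)+\log(A/B)\cdot|\{u\sim i:\sigma^{(1)}(u)=a\}|,\tag{2}$$

where $\sim$ denotes adjacency in $G_1$.

*Case 3 ($T\ge2$, $I>k$).* Ratings may now be scarce, so histograms are pooled along non-backtracking walks:

$$H^{(1)}_{u\to i}=h_u,\qquad H^{(r+1)}_{u\to i}=\sum_{w\sim u,\ w\ne i}H^{(r)}_{w\to u}.$$

Put $\gamma=mp\,(d\log n)^{T-2}$. Let $K^\gamma_c$ be the law of a histogram with independent Poisson entries and mean vector

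$$\gamma\left[\theta^{T-2}P_c+(1-\theta^{T-2})\bar P\right],$$

and let $\nu^\gamma_a=\sum_c\rho_a(c)K^\gamma_c$. In round $T$, output the maximizer of

$$\sum_{u\sim i}\log\nu^\gamma_a\big(H^{(T-1)}_{u\to i}\big).\tag{3}$$

### B. Computational complexity

A node obtains each outgoing message by subtracting one incoming message from their total. Hence CROSS reads the ratings once and each graph $O(T)$ times. For fixed $T$, its running time is linear in the input size.

## IV. Theoretical guarantees and lower bounds

### A. The thresholds

For finite measures $\mu,\mu'$ and $t\in[0,1]$, let

$$D_t(\mu,\mu')=\int\left(t\,d\mu+(1-t)\,d\mu'-(d\mu)^t(d\mu')^{1-t}\right).$$

This quantity is concave in $t$ and satisfies the data processing inequality. Its maximum over $t$ is the Chernoff–Hellinger divergence [5]. For $a\ne a'$, the maximum of $D_t(\rho_a,\rho_{a'})$ is $I/k$, attained at $t=1/2$.

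Define $x(\delta)$ for $0\le\delta<1$, $x^\star$ for $I<k$, and $\gamma_T$ for $I>k$ and $T\ge2$ as the respective solutions of

$$\min_{a\ne a'}\max_{t}\ \{t\delta+xD_t(P_a,P_{a'})\}=1,\tag{4}$$

$$\min_{a\ne a'}\max_{t}\ \{D_t(\rho_a,\rho_{a'})+xD_t(P_a,P_{a'})\}=1,\tag{5}$$

$$\min_{a\ne a'}\max_{t}\ D_t(\nu^\gamma_a,\nu^\gamma_{a'})=1.\tag{6}$$

The minima are over ordered pairs.

**Lemma 1.** Each equation has a unique positive solution. Its left side is less than $1$ below the solution and greater than $1$ above it. Moreover, $x(\delta)\ge(1-\delta)x(0)$. If $I<k$ and $\delta\le I/k$, then $x(\delta)\ge x(I/k)>x^\star$.

*Proof.* See Appendix A.

The critical number of ratings per user is

$$
s_T=\begin{cases}x(0)\log n,&T=1,\\ x^\star\log n,&T\ge2,\ I<k,\\ \gamma_T\,(d\log n)^{2-T},&T\ge2,\ I>k.\end{cases}
$$

Let $s_T'$ be the corresponding number per item, and set $N_T=\max\{ns_T,\ ms'_T\}$.

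### B. Theoretical guarantee of CROSS

**Theorem 1 (Performance of CROSS).** Fix $T\ge1$ and $\epsilon>0$. If $mnp\ge(1+\epsilon)N_T$, then CROSS achieves $P_{\rm err}\to0$ in at most $T$ rounds, for every weak initializer.

Here each side first discards ratings at random until its rate is $1+\epsilon$ times its own critical value.

### C. Lower bounds

**Theorem 2 (Impossibility result).** Fix $T\ge1$ and $\epsilon\in(0,1)$. If $mnp\le(1-\epsilon)N_T$, then there is a polynomial-time weak initializer for which every $T$-round rule has $P_{\rm err}\to1$.

**Remark 1.**

1. The threshold $N_1$ does not depend on the graph qualities. Setting $t=1/2$ in (5) gives the sufficient condition of [1, Theorem 1]. That theorem therefore cannot be extended to the unsplit algorithm using only the weak recovery property of Stage 1.

2. In the first experiment of [1], $k_1=3$, $k_2=4$, $I_1=I_2=2$ and $n=2m$. For its rating distributions, $N_1\approx6.35\,n\log n$ and $N_2\approx2.12\,n\log n$. The second round saves a factor of three.

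3. When $I_1>k_1$ and $I_2>k_2$, every additional round saves a factor of order $\log n$.

A more accurate initializer reduces the one-round loss but does not remove it.

**Theorem 3 (Accurate initializers).** Fix $0<\delta<\min\{1,I/k\}$ and $\epsilon\in(0,1)$. If $mp\ge(1+\epsilon)x(\delta)\log n$, then rule (1) recovers $\sigma$ w.h.p. from every $\delta$-accurate initializer. If $mp\le(1-\epsilon)x(\delta)\log n$, then there is a polynomial-time $\delta$-accurate initializer from which every one-round rule fails to recover $\sigma$ w.h.p.

Rule (1) uses no edge of $G_1$. Thus, in the worst case, one round extracts nothing from the social graph beyond the initializer's accuracy guarantee. For $I<k$, Lemma 1 shows that $x(\delta)$ stays bounded away from $x^\star$ as $\delta$ approaches the optimal error exponent $I/k$.

The last two theorems concern growing numbers of rounds. Write $\Lambda_n=\log n/\log\log n$.

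**Theorem 4 (Few ratings).** Suppose $I_1>k_1$, $I_2>k_2$ and $mnp=n^\zeta$ with $0<\zeta<1$. Fix $\epsilon>0$. Some rule with at most $(1-\zeta+\epsilon)\Lambda_n$ rounds has $P_{\rm err}\to0$ for every weak initializer. For some weak initializer, every rule with at most $(1-\zeta-\epsilon)\Lambda_n$ rounds has $P_{\rm err}\ge1-1/k_1-o(1)$.

**Theorem 5 (Repeating the MC2G update).** Let $mp=x\log n$, where

$$x\cdot\max_{a,a',b,z}\log\frac{Q_{ab}(z)}{Q_{a'b}(z)}<d\log\frac AB.\tag{7}$$

Iterate Stages 3 and 4 of MC2G synchronously, with the true parameters and without splitting. For each $\epsilon\in(0,1)$, there is a weak initializer for which, w.h.p., none of the first $(1-\epsilon)\Lambda_n$ iterates is correct.

Condition (7) is compatible with $mnp\ge(1+\epsilon)N_2$ whenever each $I_\ell$ exceeds $k_\ell$ or is close enough to it. In such cases CROSS succeeds in two rounds.

**Remark 2.** The lower bounds are worst-case over initializers. They do not show that the spectral method used in the experiments of [1] fails. By the analysis of Case 2 below, one round reaches $x^\star$ for any weak initializer that leaves each user with $o(\log n)$ misclassified neighbors.

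## V. Proof of Theorem 1

We treat the users, since the items are symmetric. We also prove the first half of Theorem 3.

Let $\mathcal F=(\sigma,\tau,G_1,G_2,\sigma^{(0)},\tau^{(0)})$. Given $\mathcal F$, the entries of $\mathsf U$ are independent and have their original laws. We work on the event that $\tau^{(0)}$ has at most $\epsilon_nm$ errors. The sequence $\epsilon_n\to0$ is chosen so that this event holds w.h.p.

Suppose $mp=x\log n$ and $\sigma(i)=a$. A correctly labeled item of cluster $b$ contributes the factor $1-pD_t(Q_{a'b},Q_{ab})$ to the expectation below. Any other item contributes $1+O(p)$. Hence

$$\mathbb E\big[e^{t(R_{a'}(i)-R_a(i))}\mid\mathcal F\big]\le n^{-xD_t(P_{a'},P_a)+o(1)}.\tag{8}$$

For $\eta>0$, call a user $u$ *typical* if, for each $c$, its number of neighbors in cluster $c$ is within $\eta\log n$ of $\rho_{\sigma(u)}(c)\log n$.

**Lemma 2.** Fix $T$ and $\eta$. There are constants $C_0$ and $C$, with $C_0$ independent of $\eta$, such that the following hold w.h.p.

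(a) All degrees in $G_1$ are at most $C_0\log n$.

(b) Every ball of radius $T$ in $G_1$ contains at most $C$ atypical users and at most one cycle.

(c) If, given $\mathcal F$, users are flagged independently with probabilities at most $n^{-\kappa}$ for a constant $\kappa>0$, then every user has $O(1)$ flagged neighbors.

*Proof.* See Appendix B.

**Analysis of Case 1.** Let $mp=x\log n$ with $x>x(\delta)$. The left side of (4) then exceeds $1+2\eta$ for some $\eta>0$. Fix $i$ with $\sigma(i)=a$, and fix $a'\ne a$.

If $\sigma^{(0)}(i)=a$, then $a'$ can win in (1) only if $R_{a'}(i)-R_a(i)\ge\delta\log n$. By (8) with the best $t$, this has probability at most

$$n^{-t\delta-xD_t(P_{a'},P_a)+o(1)}\le n^{-1-\eta}.$$

If $\sigma^{(0)}(i)\ne a$, then $a'$ can win only if $R_{a'}(i)-R_a(i)\ge-\delta\log n$. Apply (8) with $1-t$ in place of $t$. For the best $t$, the probability is at most

$$n^{(1-t)\delta-xD_t(P_a,P_{a'})+o(1)}\le n^{\delta-1-\eta}.$$

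There are at most $n^{1-\delta}$ users of the second kind. A union bound completes this case, for both $\delta=0$ and $\delta>0$.

**Analysis of Case 2.** Let $mp=x\log n$ with $x>x^\star$. Flag $u$ if $R_{\sigma(u)}(u)-R_{a'}(u)\le\eta\log n$ for some $a'\ne\sigma(u)$. Given $\mathcal F$, the flags are independent. For small $\eta$, (8) shows that their probabilities are polynomially small. By Lemma 2(c), every user has $O(1)$ neighbors on which $\sigma^{(1)}$ is wrong.

Thus $L_a(i)=\tilde L_a(i)+O(1)$, where $\tilde L$ is (2) with $\sigma$ in place of $\sigma^{(1)}$. Let $\sigma(i)=a$, and let $e_c$ be the number of neighbors of $i$ in cluster $c$. The $e_c$ are independent binomials, so

$$\mathbb E\big[(A/B)^{t(e_{a'}-e_a)}\big]=n^{-D_t(\rho_{a'},\rho_a)+o(1)}.\tag{9}$$

Applying (8) given $\mathcal F$, and then (9), we obtain

$$\mathbb P\big(\tilde L_{a'}(i)-\tilde L_a(i)\ge-\eta\log n\big)\le n^{\eta-D_t(\rho_{a'},\rho_a)-xD_t(P_{a'},P_a)+o(1)}.$$

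For the best $t$ and small $\eta$, this is $o(1/n)$ by (5). A union bound completes this case.

**Remark 3.** Both rounds tolerate score perturbations of size $o(\log n)$. The estimates from Stage 2 of MC2G have relative error $o(1)$ even without splitting, because $o(n)$ misclassified nodes touch only $o(n\log n)$ edges. So when $mp=\Theta(\log n)$, Case 2 can be run on all the ratings without knowing $A$, $B$ or $Q_{ab}$.

**Analysis of Case 3.** Here $\gamma=(1+\epsilon)\gamma_T$, and we omit the superscript $\gamma$. Condition on $\mathcal F$, and assume the events of Lemma 2(a) and (b).

Fix a user $i$ with $\sigma(i)=a$. The *branch* of a neighbor $u$ is the set of users within distance $T-2$ of $u$ in $G_1-i$. Call $u$ *good* if its branch induces a tree, meets no other branch, and contains only typical users.

The ball around $i$ has at most one cycle, so at most two neighbors violate the first two conditions. The remaining branches are disjoint, so at most $C$ of them violate the third.

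For a good $u$, the message $H_u:=H^{(T-1)}_{u\to i}$ is the sum of the histograms at depth $T-2$ of its branch. The messages of good neighbors are therefore independent given $\mathcal F$. By typicality, the number of users of cluster $c$ at that depth is

$$(1+O(\eta))\,(d\log n)^{T-2}\,\Theta^{T-2}(\sigma(u),c).$$

So the mean of $H_u$ is $1+O(\eta)$ times the mean of $K_{\sigma(u)}$, entry by entry. Since $p\to0$, Poisson approximation puts the law of $H_u$ within $O(\eta)$ of $K_{\sigma(u)}$ in total variation. The implied constants do not depend on $\eta$.

Fix $a'\ne a$ and put $f=\log(\nu_{a'}/\nu_a)$. The two measures are mixtures of the same $K_c$, so $|f|\le\log(A/B)$. In particular, the neighbors that are not good change score differences by only $O(1)$. With $\varphi_c=\mathbb E_{K_c}e^{tf}$, the Chernoff bound gives

$$\mathbb P\Big(\sum_{u\sim i}f(H_u)\ge0\ \Big|\ \mathcal F\Big)\le O(1)\,(1+O(\eta))^{C_0\log n}\prod_{u\sim i}\varphi_{\sigma(u)}.$$

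The product depends only on the edges at $i$. Its unconditional expectation is

$$n^{\sum_c\rho_a(c)(\varphi_c-1)+o(1)}=n^{-D_t(\nu_{a'},\nu_a)+o(1)}.$$

By (6), some $t$ has $D_t(\nu_{a'},\nu_a)>1$. For small $\eta$, the probability that the assumed events hold and $i$ is misclassified is therefore $o(1/n)$. A union bound finishes the proof. ∎

## VI. Proof of Theorem 2

We use one published result.

**Fact [6].** In the SBM above, a polynomial-time algorithm has misclassification proportion at most $n^{-I/k+o(1)}$ w.h.p. In particular, it is exact w.h.p. when $I>k$.

We call it the *base algorithm*. We also need the following version of the Poisson testing bound of [5].

**Lemma 3.** Let $\mu,\mu'$ be finite measures, possibly depending on $n$, such that their masses and $|\log(d\mu/d\mu')|$ are bounded by a constant. Let $\mathsf P,\mathsf P'$ be the laws of Poisson processes with intensities $\mu\log n$ and $\mu'\log n$. For fixed $\delta\ge0$,

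$$\int\min\{n^{-\delta}d\mathsf P,\ d\mathsf P'\}\ge n^{-\max_t\{t\delta+D_t(\mu,\mu')\}-o(1)}.$$

*Proof.* See Appendix C.

When the maximum is at most $1$, the bound also holds for the binomial and multinomial count vectors used below. These have $\Theta(n)$ trials, and their means match the Poisson means up to a polynomially small relative error. Their probabilities are thus $1+o(1)$ times the Poisson probabilities on vectors with entries at most $C\log n$. For large $C$, the other vectors have Poisson mass at most $n^{-2}$.

By symmetry, assume that the user term attains $N_T$. By monotonicity in $p$, assume that $mp=(1-\epsilon)s_T$.

### A. One round

We prove the second half of Theorem 3. Since $x(\delta)\ge(1-\delta)x(0)$, taking $\delta$ small then gives Theorem 2 for $T=1$. Let $mp=x\log n$ with $x<x(\delta)$.

The *profile* of a user consists of its initial label and the number of its neighbors with each initial label. A one-round rule sees only the profile and the user's marked rating edges. We construct an initializer that gives the same profile to users of different clusters.

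Let $d_0=\lfloor d\log n\rfloor$. In each cluster, the number of users of degree $d_0$ has mean $\Theta(n/\sqrt{\log n})$. Its variance is $O(n\log n)$ by the Efron–Stein inequality, since one edge changes it by at most two. So it is at least $n/\log n$ w.h.p.

The initializer runs the base algorithm on both graphs and then proceeds as follows.

1. For each label $a'$, it finds the most common profile $\omega_{a'}$ among users with that label and degree $d_0$.
2. For each ordered pair $a\ne a'$, it selects $\lfloor n^{1-\delta}/\log^2n\rfloor$ users with label $a$ and degree $d_0$. All selected users are kept at mutual distance at least three.
3. It relabels each user selected for $(a,a')$, together with its neighbors, so that the user's profile becomes $\omega_{a'}$.

Greedy selection works in step 2, because each choice excludes $O(\log^2n)$ users. Step 3 changes $O(n^{1-\delta}/\log n)$ labels and $O(n^{1-\delta})$ profiles. The base algorithm makes polynomially fewer than $n^{1-\delta}$ errors. Hence the initializer is $\delta$-accurate.

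There are only polylogarithmically many profiles of degree $d_0$. So after step 3, the profile $\omega_{a'}$ belongs to at least $n^{1-o(1)}$ users of true cluster $a'$, and to at least $n^{1-\delta-o(1)}$ users of true cluster $a$.

Take a pair $(a,a')$ for which the maximum in (4) is less than $1-2\eta$, with $\eta>0$. Given $\mathcal F$, the decisions of these users are independent. Let $q_a$ and $q_{a'}$ be their error probabilities in the two clusters.

The rule acts as a test between the two laws of a row of $\mathsf U$. The counts of ratings by true item cluster and value are sufficient for this test. Lemma 3, applied to $xP_a$ and $xP_{a'}$, gives

$$n^{1-\delta}q_a+nq_{a'}\ge n^{\eta}.$$

The conditional probability of no error is therefore at most $\exp(-n^{\eta-o(1)})$.

### B. At least two rounds, $I<k$

Here every estimator fails. We include the standard argument because our cluster sizes are fixed. Let $mp=x\log n$ with $x<x^\star$. Choose $a\ne a'$ and $\eta>0$ so that the maximum in (5) is at most $1-3\eta$.

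Choose $\lfloor n^{1-\eta}\rfloor$ random users from each of the two clusters, and let $S$ be their union. Reveal $S$, $\tau$ and all user labels outside $S$.

The *external data* of $i\in S$ are its row of $\mathsf U$ and its edges to users outside $S$. Given the labels, these data are independent across $i$. Their law is $\mathsf P$ or $\mathsf P'$ according to the label of $i$. Lemma 3, applied to the neighbor and rating counts, gives

$$q:=\int\min\{d\mathsf P,d\mathsf P'\}\ge n^{-1+2\eta}.$$

We can therefore generate each user's external data by first tossing a coin with heads probability $q$. On heads, the data are drawn from a law that does not depend on the label.

Let $S_0$ consist of the users in $S$ with heads and no neighbor in $S$. A user has a neighbor in $S$ with probability $o(1)$, independently of the coins. So the number of users of each cluster in $S_0$ tends to infinity in probability.

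Now reveal the coins and all labels outside $S_0$. Permuting labels within $S_0$ does not change the likelihood. The posterior is thus uniform on a diverging number of labelings, and $P_{\rm err}\to1$.

### C. At least two rounds, $I>k$

Now $N_T=O(n)$, which forces $I_2>k_2$ as well. Hence the base algorithm recovers both $\sigma$ and $\tau$ w.h.p. Let $\gamma=(1-\epsilon)\gamma_T$, and let $\Delta<1$ be the left side of (6), attained at $(a,a')$. Fix $0<\eta<1-\Delta$.

The initializer runs the base algorithm and picks $M=\lceil n^{1-\eta}\rceil$ independent uniform users as *roots*. It gives one common label to all users within $G_1$-distance $T$ of a root. This changes at most $n^{1-\eta+o(1)}$ labels, so the initializer is weak.

By a union bound over the $k$ possible names of the common label, we may treat that label as fixed. We may also take all other initial labels to be true.

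**Step 1: Coupling with independent trees.** Represent an edge of probability $q$ by a Poisson number of parallel edges with mean $-\log(1-q)$. If a user–item pair receives several ratings, keep a random one.

Grow $M$ independent trees of depth $2T$, each rooted at a user of a uniformly random cluster. Each vertex has a Poisson number of children in each user or item cluster. The mean is the size of that cluster times the corresponding Poisson edge mean. Rating edges receive their marks. Finally, each vertex receives an independent uniform index from its cluster.

Process the vertices of depth less than $2T$ in breadth-first order. The first time an index is processed, its children determine its edges to all other indices not yet processed. Sample the remaining pairs independently at the end. By Poisson splitting, the resulting observation graph has the correct law.

Call a tree *clean* if each of its indices occurs only once in the whole forest. The $2T$-view of the root of a clean tree is that tree, and it contains no other root. So the overwritten users in its $T$-view are exactly those joined to the root by social edges of the tree. We call them the *skeleton*.

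Call a tree *bad* if the rule misclassifies its root when given the first $T$ levels, with the skeleton overwritten and all other labels true. Badness does not depend on the indices, and it is independent across trees.

**Step 2: A tree is bad with probability at least $n^{-\Delta-o(1)}$.** With probability bounded away from zero, the root has no ratings. This event is independent of its label and of the subtrees at its social neighbors.

Given root label $a$, the visible parts of these subtrees form a Poisson process with intensity $\tilde\nu_a\log n$, where

$$\tilde\nu_a=\sum_c(\rho_a(c)+o(1))\tilde K_c .$$

Here $\tilde K_c$ is the law of the visible subtree at a neighbor $u$ of cluster $c$.

We compare $\tilde K_c$ with $K_c$. The shape of the skeleton below $u$ and the positions of its ratings are independent of the labels. Ratings are visible up to depth $T-2$ below $u$, where there are $(1+o(1))(d\log n)^{T-2}$ skeleton users w.h.p. So the number $J$ of their ratings converges in law to $\mathrm{Poisson}(\gamma)$.

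If $T=2$, these ratings all belong to $u$. If $T\ge3$, then w.h.p. they all lie at depth exactly $T-2$, below distinct children of $u$. In both cases the rated items are leaves of the view. Given such positions, the pairs (item label, rating) are independent with law

$$\theta^{T-2}P_c+(1-\theta^{T-2})\bar P+o(1).$$

Define a Markov kernel $\Psi$ as follows. Given a histogram with total $j$, sample the shape and the positions conditionally on $J=j$. Then place the $j$ pairs in random order and attach the uniform random numbers. This kernel does not depend on $c$, and the preceding description shows that $\|\tilde K_c-K_c\Psi\|_{\rm TV}=o(1)$.

The mixture weights have bounded ratios, so $D_t(\tilde\nu_a,\tilde\nu_{a'})$ is Lipschitz in the $\tilde K_c$ under total variation, uniformly in $t$. Data processing now gives

$$\max_tD_t(\tilde\nu_a,\tilde\nu_{a'})\le\Delta+o(1).$$

Lemma 3 with $\delta=0$ proves the claim.

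**Step 3: Some bad tree is clean.** Since $Mn^{-\Delta-o(1)}\to\infty$, a bad tree exists w.h.p. Also w.h.p., every tree has $O((\log n)^{2T})$ vertices. This uses $m=\Theta(n)$.

Condition on the forest without its indices. The first bad tree fails to be clean with probability $O(M(\log n)^{4T}/n)=o(1)$. Hence w.h.p. the rule misclassifies its root in the actual graph. ∎

**Remark 4.** Since $\Delta\to0$ as $\gamma\to0$, the exponent $\eta$ can be taken close to $1$ by decreasing $\gamma$. So when $I_1>k_1$ and $I_2>k_2$, the order $n/(\log n)^{T-2}$ remains necessary for $\delta$-accurate initializers, for every $\delta<1$.

## VII. Proofs of Theorems 4 and 5

### A. Proof of Theorem 4

**Lower bound.** Let $T=\lfloor(1-\zeta-\epsilon)\Lambda_n\rfloor$. Run the base algorithm, and overwrite the $G_1$-ball of radius $T$ around user $1$ with a single uniformly random label.

By Lemma 2(a), the ball has at most $n^{1-\zeta-\epsilon+o(1)}$ users. Since $mp=n^{\zeta-1}$, w.h.p. none of them has a rating. The view of user $1$ is then a function of $G_1$ and the random label. By symmetry among clusters, $\sigma(1)$ is uniform and independent of these. So the rule is correct with probability at most $1/k+o(1)$.

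**Upper bound.** We may assume $\epsilon<\zeta$. Let $r=\lceil(1-\zeta+\epsilon)\Lambda_n\rceil$. We construct a rule with $r+3$ rounds, which suffices because $\epsilon$ is arbitrary.

Fix a small $\eta$ and a typical user $u$ of cluster $a$. Let $v_j$ be the vector of cluster counts at $G_1$-distance $j$ from $u$, and let $|v_j|$ be its sum.

Explore $G_1$ outward from $u$. Given the first $j$ levels, each entry of $v_{j+1}$ is binomial. Put $\kappa=(\zeta-\epsilon)/2$. While at most $n^{1-\kappa}$ users have been reached, the mean of $v_{j+1}$ is $(1+O(n^{-\kappa}\log n))(d\log n)\,v_j\Theta$, entry by entry.

Chernoff bounds and induction show that, except with probability $n^{-2}$, the following hold for all $1\le j\le r$:

$$\left(\tfrac d2\log n\right)^j\le|v_j|\le(2d\log n)^j,\qquad v_{j+1}=(1+O(\xi_j))(d\log n)\,v_j\Theta,$$

where $\xi_j=(\frac d2\log n)^{-j/2}+n^{-\kappa}\log n$. The upper bound on $|v_j|$ keeps the explored set smaller than $n^{1-\kappa}$.

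Let $\pi_j=v_j/|v_j|$, let $\bar\pi$ be the uniform vector, and let $\mathbf e_a$ be the $a$th unit vector. Then

$$\pi_{j+1}-\bar\pi=\theta(\pi_j-\bar\pi)+O(\xi_j).$$

Since $\theta^{-r}=n^{o(1)}$, we have $\sum_{j=1}^r\theta^{-j}\xi_j=o(1)$. Hence, w.h.p. for all typical $u$ at once,

$$\pi_j-\bar\pi=\theta^j(\mathbf e_a-\bar\pi+O(\eta)),\qquad j\in\{r,r+1\}.\tag{10}$$

Let $F_j$ be the sum of the histograms at distance $j$ from $u$, normalized to have total one. Given $\mathcal F$, the expected histogram of a user of cluster $c$ is $mp\,\tilde P_c$, for a distribution $\tilde P_c=P_c+o(1)$.

Each of the two spheres carries at least $n^{\epsilon-o(1)}$ ratings in expectation. By Chernoff bounds, w.h.p. for all typical $u$,

$$F_j=\sum_c\pi_j(c)\tilde P_c+O(n^{-\epsilon/3}),\qquad j\in\{r,r+1\}.$$

The unknown bias $\tilde P_c-P_c$ may exceed the signal $\theta^r$. Subtracting the two spheres cancels its leading contribution. By (10),

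$$\frac{F_r-F_{r+1}}{\theta^r(1-\theta)}=P_a-\bar P+O(\eta).$$

The vectors $P_c-\bar P$ are distinct. For small $\eta$, choosing the nearest one labels every typical user correctly, and this takes $r+2$ rounds.

In the last round, each user takes the most common label among its social neighbors. By Lemma 2(b), only $O(1)$ of these labels are wrong. By (9) with $t=1/2$, the probability that its true neighbor counts lack the required constant margin is at most $n^{-I/k+o(1)}=o(1/n)$. The items are treated in the same way. ∎

### B. Proof of Theorem 5

Let $r=\lceil(1-\epsilon)\Lambda_n\rceil+1$. Run the base algorithm, and overwrite the $G_1$-ball of radius $r$ around user $1$ with one label $c$. The ball has at most $n^{1-\epsilon+o(1)}$ users, so this is a weak initializer.

Call a user *regular* if it is typical and has at most $(x+\eta)\log n$ ratings. By Lemma 2(b) and (c), every user has $O(1)$ irregular neighbors.

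Up to a term common to all labels and an error $o(\log n)$, the MC2G score is (2) evaluated at the current user and item labels. Let $q_{\max}$ be the maximum in (7). Suppose all regular neighbors of a regular user currently have label $c$. Then, whatever the item labels are, the user's score for $c$ exceeds each other score by at least

$$\big[(d-k\eta)\log(A/B)-(x+\eta)q_{\max}-o(1)\big]\log n.$$

This is positive for small $\eta$. By induction, after $j$ rounds every regular user within distance $r-j$ of user $1$ has label $c$.

W.h.p. user $1$ is typical, so it has regular neighbors in every cluster. These neighbors all share one label during the first $r-1$ rounds. ∎

## Appendix A: Proof of Lemma 1

For $t\in(0,1)$ and $a\ne a'$, we have $D_t(P_a,P_{a'})>0$. The left sides of (4) and (5) are continuous, nondecreasing and unbounded in $x$. They start at $\delta<1$ and $I/k<1$, respectively. Once they reach $1$, every maximizing $t$ is interior, so they increase strictly from there on. The inequality $t\delta\le\delta$ gives $x(\delta)\ge(1-\delta)x(0)$.

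For (6), note that the total of a histogram is $\mathrm{Poisson}(\gamma)$ under every $K_c^\gamma$. Hence

$$D_t(\nu_a^\gamma,\nu_{a'}^\gamma)=\mathbb E\,g_t(J),\qquad J\sim\mathrm{Poisson}(\gamma),$$

where $g_t(j)$ is the same divergence with exactly $j$ ratings. We have $g_t(0)=0$, and $g_t$ is nondecreasing by data processing. The $k$ rating laws are distinct, so many ratings identify the cluster, and $g_t(j)\to D_t(\rho_a,\rho_{a'})$. The left side of (6) therefore increases continuously and strictly from $0$ to $I/k>1$.

Finally, let $I<k$ and $\delta=I/k$. Take a pair attaining the minimum in (5) at $x^\star$. Order it so that $D_t:=D_t(P_a,P_{a'})$ is maximized in $[0,1/2]$.

For $0<t\le1/2$, concavity gives $D_t(\rho_a,\rho_{a'})\ge2t\delta>t\delta$, so $t\delta+x^\star D_t<1$. For $1/2\le t<1$,

$$t\delta+x^\star D_t<\delta+x^\star D_{1/2}\le1.$$

The values at $t=0$ and $t=1$ are also less than $1$. Hence $x(I/k)>x^\star$. The function $x(\delta)$ is nonincreasing, which completes the proof. ∎

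## Appendix B: Proof of Lemma 2

Part (a) follows from a Chernoff bound and a union bound.

For (b), a ball with $j$ atypical users contains a tree on at most $jT+1$ vertices that includes them. Fix such a tree and the $j$ users. Each of them must have a neighbor count outside the tree that deviates from its mean by at least $(\eta/2)\log n$.

These $j$ events are independent of each other and of the tree edges. Each has probability at most $n^{-\kappa'}$ for some $\kappa'=\kappa'(\eta)>0$. The expected number of such configurations is $O(n(\log n)^{jT}n^{-\kappa'j})$, which vanishes when $j>1/\kappa'$.

A ball with two cycles contains a subgraph with $v=O(T)$ vertices and $v+1$ edges. The expected number of such subgraphs is $(\log n)^{O(T)}/n=o(1)$.

For (c), assume (a). The probability that some user has $j$ flagged neighbors is at most $n(C_0\log n)^jn^{-\kappa j}$, which vanishes when $j>1/\kappa$. ∎

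## Appendix C: Proof of Lemma 3

Let $t$ maximize $\psi(t)=t\delta+D_t(\mu,\mu')$ on $[0,1]$. Put $Z=\log(n^{-\delta}d\mathsf P/d\mathsf P')$. Let $\mathbb E_t$ denote expectation under the Poisson process with intensity $(d\mu)^t(d\mu')^{1-t}\log n$. A change of measure gives

$$\int\min\{n^{-\delta}d\mathsf P,d\mathsf P'\}=n^{-\psi(t)}\,\mathbb E_t\min\{e^{(1-t)Z},e^{-tZ}\}.$$

Under this law, $Z$ has mean $-\psi'(t)\log n$ and variance $O(\log n)$. The mean is zero if $t$ is interior, nonnegative if $t=0$, and nonpositive if $t=1$. In each case, Chebyshev's inequality shows that the minimum is at least $e^{-O(\sqrt{\log n})}$ with probability at least $1/2$. ∎

## References

[1] Q. Zhang, G. Suh, C. Suh, and V. Y. F. Tan, "MC2G: An efficient algorithm for matrix completion with social and item similarity graphs," arXiv:2006.04373.

[2] Q. Zhang, V. Y. F. Tan, and C. Suh, "Community detection and matrix completion with social and item similarity graphs," *IEEE Trans. Signal Process.*, vol. 69, 2021.

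[3] K. Ahn, K. Lee, H. Cha, and C. Suh, "Binary rating estimation with graph side information," in *NeurIPS*, 2018.

[4] E. Abbe, A. S. Bandeira, and G. Hall, "Exact recovery in the stochastic block model," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[5] E. Abbe and C. Sandon, "Community detection in general stochastic block models: Fundamental limits and efficient algorithms for recovery," in *FOCS*, 2015.

[6] C. Gao, Z. Ma, A. Y. Zhang, and H. H. Zhou, "Achieving optimal misclassification proportion in stochastic block models," *J. Mach. Learn. Res.*, vol. 18, 2017.

[7] S.-Y. Yun and A. Proutiere, "Optimal cluster recovery in the labeled stochastic block model," in *NeurIPS*, 2016.

[8] P. Wang, H. Liu, Z. Zhou, and A. M.-C. So, "Optimal non-convex exact recovery in stochastic block model via projected power method," in *ICML*, 2021.

[9] Z. Zhou, "Rate-optimal spectral likelihood-ratio clustering in stochastic block models," arXiv:2610.40531.

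[10] E. Abbe, J. Fan, K. Wang, and Y. Zhong, "Entrywise eigenvector analysis of random matrices with low expected rank," *Ann. Statist.*, vol. 48, 2020.

[11] H. Saad and A. Nosratinia, "Community detection with side information: Exact recovery under the stochastic block model," *IEEE J. Sel. Topics Signal Process.*, vol. 12, 2018.

[12] V. Kanade, E. Mossel, and T. Schramm, "Global and local information in clustering labeled block models," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[13] E. Mossel and J. Xu, "Local algorithms for block models with side information," in *ITCS*, 2016.

[14] E. Mossel, J. Neeman, and A. Sly, "Consistency thresholds for the planted bisection model," in *STOC*, 2015.

[15] A. Blum and T. Mitchell, "Combining labeled and unlabeled data with co-training," in *COLT*, 1998.

[16] I. Norros and H. Reittu, "On a conditionally Poissonian graph process," *Adv. Appl. Probab.*, vol. 38, 2006.
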